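# On the minimax mean squared error for a contaminated normal mean in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

We study estimation of the mean of $N_p(\theta,I)$ from $n$ observations under $\epsilon$-contamination, with squared error truncated at one, when $p\to\infty$, $\epsilon\to0$ and $n\epsilon^2/p\to\lambda\in(0,\infty)$. For $\lambda\ge4/(\pi-2)^2\approx3{\cdot}07$, the minimax risk over all estimators is $p/n+\{\pi/2+o(1)\}\epsilon^2$: the variance of the sample mean plus the squared maximum bias of the univariate median. This formula is false for $\lambda<1$, and the coefficient of $\epsilon^2$ grows like $2\log(1/\lambda)$ as $\lambda\to0$. If $n_0$ further observations are known to be clean, where $\epsilon^{-2}\ll n_0\ll n$, we obtain the exact coefficient for every $\lambda$. The estimators are not computationally efficient.

*Some key words*: Chi-squared divergence; Gross-error model; Minimax risk; Phase transition; Projection pursuit.

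## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from
$$G=(1-\epsilon)N_p(\theta,I)+\epsilon W,\tag{1}$$
where $\theta\in R^p$ and the distribution $W$ are arbitrary. Our object is
$$R_n=\inf_{\hat\theta}\sup_{\theta,W}E\min(|\hat\theta-\theta|^2,1),\tag{2}$$
where the estimator may be randomized and may depend on $\epsilon$. The loss is truncated because, with probability $\epsilon^n$, every observation comes from $W$, which makes the untruncated supremum infinite.

Ferrari & La Vecchia (2012) tune their $q$-entropy estimator by minimizing an approximation to the worst-case mean squared error. For the normal mean, they observe that the selected estimator becomes more efficient as $p$ grows. We ask how small the worst-case error can be among all estimators, and whether bias and variance must be traded at all.

The order of $R_n$ is $p/n+\epsilon^2$ (Chen et al., 2018). The two terms compete when
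$$p\to\infty,\qquad\epsilon\to0,\qquad n\epsilon^2/p\to\lambda\in(0,\infty),\tag{3}$$
which we assume throughout. Write $\Delta_n=(R_n-p/n)/\epsilon^2$.

We shall show that $\Delta_n\to\pi/2$ for $\lambda\ge4/(\pi-2)^2$. In this range the least possible variance and the least possible squared bias simply add. For $\lambda<1$ they do not, because the outliers can lie along a direction that cannot be found. The cost of such hidden outliers is the value of a convex programme over univariate distributions. It is the whole cost of contamination, for every $\lambda$, when a small verified sample is available.

Without that sample, our bounds for $\lambda<4/(\pi-2)^2$ need not coincide. They determine $R_n$ within a factor of $1{\cdot}26$, and the gap between the bounds on $\Delta_n$ tends to zero as $\lambda\to0$.

## 2. Chi-squared divergence, hidden contamination and minimax risk

Let $\gamma$ denote the standard normal distribution in any dimension, $\|\cdot\|$ the norm of $L^2(\gamma)$, and $H_j$ the orthonormal Hermite polynomials. We write $W(f)=\int f\,dW$. For a distribution $W$ on the line with exponential moments, define
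$$\xi_W(x)=\sum_{j\ge2}W(H_j)^2x^j,\qquad J(x)=-x-\log(1-x)\qquad(0\le x<1).\tag{4}$$
Let $W_x$ be the law of $x^{1/2}T+(1-x)^{1/2}Z$, for independent $T\sim W$ and $Z\sim\gamma$. Then $\xi_W(x)$ is the chi-squared divergence of $W_x$ from $\gamma$, less the squared mean of $W_x$.

We say that $W$ is $\lambda$-hidden if
$$\lambda\xi_W(x)\le J(x)\qquad(0\le x<1).\tag{5}$$
This is a convex constraint. Let $B(\lambda)$ and $S(\lambda)$ be the suprema of the squared mean and of the second moment over all $\lambda$-hidden distributions.

LEMMA 1. *The functions $B$ and $S$ are continuous and nonincreasing, and $B(\lambda)\le S(\lambda)\le1+\lambda^{-1/2}$. Moreover, $B(\lambda)>\pi/2$ for $\lambda<1$, and $B(\lambda)\sim S(\lambda)\sim2\log(1/\lambda)$ as $\lambda\to0$.*

THEOREM 1 (Minimax risk). *Under (3),*
$$\max\Big\{\frac\pi2,B(\lambda)\Big\}\le\liminf\Delta_n\le\limsup\Delta_n\le\frac\pi2+B(\lambda)\Big\{1-\frac{\pi}{2S(\lambda)}\Big\}_+.\tag{6}$$
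*In particular:*

(a) *if $\lambda\ge4/(\pi-2)^2$, then $R_n=p/n+\{\pi/2+o(1)\}\epsilon^2$;*

(b) *if $\lambda<1$, then $\liminf\Delta_n>\pi/2$;*

(c) *as $\lambda\to0$, both bounds in (6) equal $B(\lambda)+o(1)$.*

THEOREM 2 (Minimax risk with verified observations). *Assume (3), and suppose that the estimator also receives $n_0$ independent observations from $N_p(\theta,I)$, where $n_0\epsilon^2\to\infty$ and $n_0/n\to0$. Then, for every $\lambda$, the minimax risk is $p/n+\{B(\lambda)+o(1)\}\epsilon^2$.*

Parts (a)–(c) follow from (6) and Lemma 1. The two lower bounds describe different mechanisms. In the first, the outliers make the data symmetric along some direction, so that the sign of the bias is unidentifiable. A verified sample resolves this. In the second, the direction itself cannot be estimated, and a verified sample of size $o(n)$ does not help.

## 3. Estimation and residual contamination

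### 3·1. *Construction*

Fix a small $\delta>0$. Split the data into three auxiliary parts of size $\lfloor\delta n\rfloor$ and a main part.

From the first part compute Tukey's median $\tilde\theta$. By Chen et al. (2018, Theorem 2.1), there are constants $c,C>0$ such that, for large $n$ and $1\le y\le c\delta n$,
$$\mathrm{pr}\big[|\tilde\theta-\theta|^2>C\{\epsilon^2+(p+y)/(\delta n)\}\big]\le2e^{-y}.$$
We shall project the final estimator on the ball of radius $r_0\epsilon$ about $\tilde\theta$. For a large constant $r_0$, integrating this tail shows that the event $|\tilde\theta-\theta|>r_0\epsilon$ contributes $o(\epsilon^2)$ to the risk. After translation we may therefore assume that $\theta=\epsilon\vartheta$ with $|\vartheta|\le r_0$, and that the loss for $\vartheta$ is bounded.

The second part is used to remove conspicuous outliers. Given $\eta>0$, let $\mathscr A_i$ consist of the sets $\{x:\psi(V^{\rm T}x)>0\}$ with $\gamma$-measure at most $\eta i^{-10}$, where $V$ is $p\times i$ and $\psi$ is a polynomial of degree at most $i$.

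LEMMA 2. *For small $\eta$, there are a sequence $i_n\to\infty$ and a Markov kernel, computed from the second part, with the following property. With probability tending to one, uniformly in $(\vartheta,W)$, the kernel maps $G$ to*
$$P=\gamma+\epsilon\{(\vartheta^{\rm T}x-1)\gamma+\nu_n\},\qquad\nu_n=W'+e\gamma.\tag{7}$$
*Here $W'$ is a distribution with $W'(A)\le5/i$ for all $A\in\mathscr A_i$ and $i\le i_n$, while $\gamma(e)=0$ and $\|e\|\le\eta'=Cr_0\eta^{1/4}$.*

We call such laws regular, apply the kernel to the remaining data, and condition on it. In the analysis of the estimator, $n$ and $\lambda$ refer to the main part. Thus $\lambda$ is multiplied by $1-3\delta$, which is harmless by Lemma 1.

Put $b_n=\log i_n$, and let $i_n$ grow slowly enough that $\epsilon b_n^3\to0$ and $b_n^2/p\to0$. For a polynomial $\psi$, let $[\psi]$ denote $\psi$ clipped at $\pm b_n$ and then centred under $\gamma$. Write $\psi_V(x)=\psi(V^{\rm T}x)$. A frame is a matrix with orthonormal columns.

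We now search the main part for non-normal directions. A search is specified by rationals $0<s_1<s_2<\lambda$ and a polynomial $\psi$ on some $R^k$, with rational Hermite coefficients and no component of degree zero or one. Choose an integer $m$ uniformly in $[s_1p/\epsilon^2,s_2p/\epsilon^2)$. Then draw a sequence of independent $p\times k$ frames whose density, with respect to the uniform distribution, is proportional to
$$\prod_{i\le m}\{1+\epsilon[\psi_V](X_i)\}.\tag{8}$$
Enumerate the columns produced by all searches as $v_1,v_2,\ldots$. The final estimator uses only finitely many of them.

### 3·2. *Asymptotics and the directions that can be found*

Fix a sequence of regular laws. It suffices to bound limits along an arbitrary free ultrafilter, and limits in $n$ are understood in this way. Let $\mathcal H$ be the Hilbert space of bounded sequences $v=(v_n)$, $v_n\in R^p$, with inner product $u\cdot v=\lim u_n^{\rm T}v_n$, modulo null sequences.

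LEMMA 3. (a) *For any finite set of vectors in $\mathcal H$, the corresponding marginal of $\nu_n$ converges weakly; call these limits $\nu$. For orthonormal vectors the limit has the form $W'+e\gamma$, where $W'$ is a distribution with sub-Gaussian tails, $\gamma(e)=0$ and $\|e\|\le\eta'$. For polynomials, $\nu_n([\psi])\to\nu(\psi)-\gamma(\psi)$.*

(b) *Let $T_j$ be the symmetric $j$-linear form with $T_j(v,\ldots,v)=\nu\{H_j(v\cdot x)\}$ for unit $v$. There is an orthonormal sequence $u_1,u_2,\ldots$ such that, with $\Pi_K$ the projection on its first $K$ members, $T_j(\Pi_K\,\cdot,\ldots,\Pi_K\,\cdot)\to T_j$ uniformly on unit vectors as $K\to\infty$, for each $j\ge1$.*

Let $\Pi$ be the projection on the closed span $\mathcal H_0$ of the $u_k$. Write $T_1(v)=\mu\cdot v$, so that $\mu=(\mu_n)\in\mathcal H_0$ is the mean of the contamination.

The inner products among the $v_i$ and the $u_k$ have a joint limit law. We may therefore regard the limiting $v_i$ as random elements of $\mathcal H$. Let $\mathcal V$ be their closed span, $P_{\mathcal V}$ the projection on it, and $\mathcal E$ the closed span of all $v_i$ and $\Pi v_i$. Define the array
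$$\tau=\{v_i\cdot v_l,\ T_j(v_{i_1},\ldots,v_{i_j}):j\ge2\}.$$
Each entry can be estimated consistently. Indeed, if $\psi$ has no Hermite component of degree below two, the average of $[\psi]/\epsilon$ over the third part has mean $\nu_n([\psi])+o(1)$ and variance $O(b_n^2/p)$.

PROPOSITION 1 (Residual contamination). *Almost surely:*

(i) *every unit $u\perp\mathcal V$ satisfies $\lambda\sum_{j\ge2}T_j(u,\ldots,u)^2x^j\le J(x)$ for $0\le x<1$;*

(ii) *the inner products $\Pi v_i\cdot\Pi v_l$ are determined by $\tau$, through a rule that does not depend on the sequence of laws;*

(iii) *$T_j(s,w_2,\ldots,w_j)=0$ whenever $j\ge2$, $s\perp\mathcal E$ and $w_2,\ldots,w_j\in\mathcal E$.*

We call a limit $\{\nu,(v_i)\}$ with these properties admissible. Property (i) says that whatever the searches miss is hidden, up to the error $e$. Define
$$\lambda'=(\lambda^{-1/2}+2^{1/2}\eta')^{-2},\qquad B'=\{B(\lambda')^{1/2}+\eta'\}^2,\qquad S'=S(\lambda')+2\eta'.$$
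Since $x^2\le2J(x)$, the marginal of $W'$ along a unit $u\perp\mathcal V$ is $\lambda'$-hidden. Hence
$$(\mu\cdot u)^2\le B'|u|^2,\qquad\nu\{(u\cdot x)^2\}\le S'|u|^2\qquad(u\perp\mathcal V).\tag{9}$$

### 3·3. *Worst-case error and min-max selection of a correction*

Let $\bar\vartheta$ minimize $\sup_{|v|=1}|v^{\rm T}t-(n\epsilon)^{-1}\sum_i[v^{\rm T}X_i]|$ over $t\in R^p$. Although this clipped mean uses the same data as the searches, its noise is asymptotically orthogonal to their output.

LEMMA 4. *We have $\bar\vartheta=\vartheta+\mu_n+\zeta+o_{\rm pr}(1)$, where $|\zeta|^2\to1/\lambda$, $\zeta^{\rm T}\mu_n\to0$ and $\zeta^{\rm T}v_i\to0$ in probability for each $i$.*

Our estimator is the projection on the ball of radius $r_0$ of
$$\bar\vartheta-\sum_ic_i(\hat\tau)v_i,\tag{10}$$
where the sum is finite and each $c_i$ is a continuous function of finitely many entries of the estimate $\hat\tau$. Its limiting loss is at most $1/\lambda+|\mu-\sum_ic_i(\tau)v_i|^2$. The next result bounds the spread of the means compatible with a given $\tau$. We write ave for the average over $l=1,\ldots,L$.

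PROPOSITION 2 (Ambiguity and concealment). *Take $L$ admissible limits with the same $\tau$ and means $\mu_1,\ldots,\mu_L$, and identify their spaces $\mathcal V$. If $L\eta'$ is small, then*
$$\operatorname{ave}|\mu_l|^2-|\operatorname{ave}P_{\mathcal V}\mu_l|^2\le\frac\pi2+B'\Big(1-\frac\pi{2S'}\Big)_++CL\eta',\tag{11}$$
*where $C$ depends only on $\lambda$.*

These results give the upper bounds in both theorems. For each $n$ and regular law, consider the distribution of the clipped version of $\{\tau,(\mu\cdot v_i),|\mu|\}$, in which $|\mu|$ is replaced by $\sup_{|v|=1}\nu_n([v^{\rm T}x])$. Each coordinate is uniformly bounded, by the proof of Lemma 3. The set of subsequential limits of these distributions is therefore compact. Every member of its closed convex hull $\mathscr L$ is a mixture of such limits, and so is carried by admissible arrays.

The risk $E|\mu-\sum_ic_i(\tau)v_i|^2$ is convex in $c$, and affine and continuous on $\mathscr L$. The minimax theorem (Sion, 1958) thus allows $\inf_c$ and $\sup_{\mathscr L}$ to be exchanged. For a fixed member of $\mathscr L$, density of continuous functions shows that the infimum is
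$$E\{E(|\mu|^2\mid\tau)-|E(P_{\mathcal V}\mu\mid\tau)|^2\}.\tag{12}$$

Draw $L$ arrays independently given $\tau$. The expected left side of (11) is at least $1-1/L$ times (12). Take $L=\lceil\eta'^{-1/2}\rceil$, and let $\eta\to0$ and then $\delta\to0$. This proves the upper bound in (6).

With verified observations, $v_i^{\rm T}\vartheta$ can be estimated with variance $1/(n_0\epsilon^2)\to0$. By Lemma 4, the numbers $\mu\cdot v_i$ can then be appended to $\tau$. Expression (12) becomes $E|\mu-P_{\mathcal V}\mu|^2$, which is at most $B'$ by (9). This proves the upper bound in Theorem 2.

## 4. Link with earlier work

### 4·1. *Related bounds and methods*

Huber (1964) showed that the univariate median has minimax bias, asymptotically $(\pi/2)^{1/2}\epsilon$. Our first lower bound uses his symmetric distribution. Rieder (1994) solves the minimax mean squared error problem among asymptotically linear estimators in fixed dimension.

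In growing dimension, Chen et al. (2018) found the minimax rate, and Peng & Neykov (2026) give rates under constraints and up to the breakdown point. Diakonikolas et al. (2018) attain error of order $\epsilon$ in polynomial time, with larger samples. Dalalyan & Minasyan (2022) obtain a nearly optimal rate together with efficiency when contamination is negligible. None of these results determines the leading constant under (3).

Several ingredients are borrowed. Filtering follows the idea of Diakonikolas et al. (2019). Distributions that are non-normal in one hidden direction were used for computational lower bounds by Diakonikolas et al. (2017), and for minimax rates with missing data by Verchand et al. (2026). Verified observations were considered by Charikar et al. (2017).

Condition (5) is the high-temperature condition for spherical spin glasses (Talagrand, 2006), and gives the threshold in spiked tensor models (Jagannath et al., 2020). Our proof relies on the finite-rank formula of Chen et al. (2022). It also uses Lindeberg replacement as in Korada & Montanari (2011), and predictive densities as in Yang & Barron (1999).

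### 4·2. *Robustness, efficiency and open cases*

The influence function of a Fisher consistent location M-estimator satisfies $E\{\mathrm{IF}^{\rm T}(X-\theta)\}=p$, so its squared gross-error sensitivity is at least $p$. The criterion in equation (7) of Ferrari & La Vecchia (2012) is therefore at least $p\epsilon^2$ for every $q$. Under (3), this exceeds $R_n$ by a factor of at least order $p$. The squared maximum bias of Tukey's median is asymptotically $2\pi\epsilon^2$ (Chen & Tyler, 2002), four times the term in Theorem 1(a).

For $\lambda<4/(\pi-2)^2$, the ratio of our bounds on $R_n$ is at most $(1+\lambda+\lambda^{1/2})/(1+\pi\lambda/2)<1{\cdot}26$. We have not determined whether the lower bound in (6) is always exact, or the exact range in which $\Delta_n\to\pi/2$. We make no claim for fixed $\epsilon$, unknown covariance or polynomial-time computation.

## Supplementary material

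### S1. *Proofs of Lemmas 1–3*

*Proof of Lemma 1.* For fixed $x$, $\xi_W(x)^{1/2}$ is a seminorm on signed measures that vanishes at $\gamma$, and
$$\xi_{f\gamma}(x)\le x^2\|f\|^2\le2\|f\|^2J(x).\tag{S1}$$
If $W$ is $\lambda$-hidden and $0<t<1$, then $tW+(1-t)\gamma$ is $\lambda/t^2$-hidden. Thus $B(\lambda/t^2)\ge t^2B(\lambda)$ and $S(\lambda/t^2)\ge tS(\lambda)$. Monotonicity is clear, and continuity follows. Letting $x\to0$ in (5) gives $S\le1+\lambda^{-1/2}$.

The Rayleigh distribution $(2\pi)^{1/2}t_+\gamma(dt)$ has squared mean $\pi/2$ and $\xi(x)=x\arcsin x+(1-x^2)^{1/2}-1$. It is $1$-hidden, because $\xi'(x)=\arcsin x\le x/(1-x)=J'(x)$. For $\lambda<1$, mixing in a small amount of $N(2,1)$ raises the mean and, by (S1), preserves (5).

For $\sigma<1$, the $\gamma$-density of $N(a,\sigma^2)$ has squared norm $C_\sigma\exp\{a^2/(2-\sigma^2)\}$. Hence (S1) gives $B\ge\{2-o(1)\}\log(1/\lambda)$. Conversely, if $W$ is $\lambda$-hidden and $\lambda\le1$, the density of $W_x$ has squared norm at most $C_x/\lambda$. For $0<a<1/4$, the Jensen and Cauchy–Schwarz inequalities give
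$$\exp\{axW(t^2)\}\le W_x(e^{at^2})\le C_{a,x}\lambda^{-1/2}.$$
Take $a$ near $1/4$ and $x$ near one. □

*Proof of Lemma 2.* We build a set $A_*$, initially empty. Stage $i$ has $i$ rounds, each using $m=\lfloor\delta n/(2i^3)\rfloor$ fresh observations with empirical distribution $G_m$. In each round, add to $A_*$ a set $A\in\mathscr A_i$ that maximizes $\epsilon^{-1}(G_m-\gamma)(A\setminus A_*)$ to within $1/i$.

Members of $\mathscr A_i$ are defined by a polynomial of degree at most $i+1$ in at most $ip+4^i$ parameters. Their Vapnik–Chervonenkis dimension $v$ is thus at most $Ci^2p$ for large $p$ (Warren, 1968). For such a class, with probabilities at most $\sigma^2$, Giné & Koltchinskii (2006, Theorem 3.1) give
$$E\sup|G_m-G|\le C\big[\sigma\{v\log(3/\sigma)/m\}^{1/2}+v\log(3/\sigma)/m\big].$$
For fixed $i$ and large $n$, take $\sigma^2=2\eta i^{-10}$. After division by $\epsilon$, the supremum has mean at most $C_{\delta,\lambda}\eta^{1/3}i^{-2}+o(1)$ and variance $O\{1/(m\epsilon^2)\}=o(1)$.

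Also,
$$G=\gamma+\epsilon\{(\vartheta^{\rm T}x-1+r)\gamma+W\},\qquad\gamma(r)=0,\quad\|r\|=O(\epsilon).$$
Therefore $|\epsilon^{-1}(G-\gamma)(A)-W(A)|\le(r_0+2)\gamma(A)^{1/2}$ for every set $A$. For small $\eta$, the criterion thus estimates $W(A\setminus A_*)$ uniformly within $1/i$, with probability tending to one.

Some round of stage $i$ adds $W$-mass at most $1/i$. At the end of that stage, therefore, $W(A\setminus A_*)\le4/i$ for all $A\in\mathscr A_i$. These estimates are uniform in $(\vartheta,W)$, so we can run $i_n$ stages for some $i_n\to\infty$. Moreover, $\gamma(A_*)\le2\eta$.

The kernel keeps $x$ with probability $w(x)=(1-\eta)1(x\notin A_*)$. Otherwise it draws from the $\gamma$-density $u=(1-w)/\gamma(1-w)\le1/\eta$. It preserves $\gamma$, and so contracts $L^2(\gamma)$. It maps $W$ to $W'=wW+W(1-w)u\gamma$, which satisfies the stated bound.

Up to a term of norm $O(\epsilon)$, the remainder is $e=\gamma\{(1-w)\vartheta^{\rm T}x\}u-(1-w)\vartheta^{\rm T}x$. Since $\gamma(1-w)\le3\eta$ and $\|u\|\le\eta^{-1/2}$, Hölder's inequality gives $\|e\|\le Cr_0\eta^{1/4}$. □

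*Proof of Lemma 3.* Let $\psi$ have degree $j$, depend on $k$ linear forms, and satisfy $\|\psi\|\le1$. Gaussian hypercontractivity gives $\gamma(|\psi|>t)\le C_j\exp(-c_jt^{2/j})$. By Lemma 2,
$$W'\{|\psi|>C(\log i)^{j/2}\}\le5/i\qquad\{\max(k,2j)\le i\le i_n\},$$
where $C$ depends on $j$ and $\eta$. Since $b_n/i_n\to0$, this gives tightness, sub-Gaussian limiting tails and asymptotic uniform integrability of $[\psi]$. The marginals of $e$ converge weakly in $L^2(\gamma)$. This proves (a).

Summing the tail bound gives $|\nu(\psi)|\le C\log^{j/2}(2k)$. By duality in the Hermite space of degree $j$, the Hilbert–Schmidt norm of $T_j$ on any $k$-dimensional subspace $\mathcal F$ satisfies
$$\|T_j|_{\mathcal F}\|_{\rm HS}^2\le C\log^j(2k).\tag{S2}$$

Suppose that $w_1,\ldots,w_k$ are orthonormal and that each $T_j(w_i,\cdot)$ exceeds $\rho>0$ at some unit arguments. Bessel's inequality and (S2) give $k\rho^2\le C\log^j(2jk)$, so $k$ is bounded. On unit vectors orthogonal to a maximal such family, $T_j(w,\cdot)$ has norm at most $\rho$. Combining these families over $j$ and rational $\rho$ proves (b). □

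### S2. *A Gaussian comparison*

Let $h$ be a polynomial on $R^K$ with Hermite coefficient tensors $T_2,\ldots,T_d$, and let $U$ be a uniform $p\times K$ frame. Consider the observations
$$Y_s(f)=sp\,\gamma(h_Uf)+p^{1/2}\mathbb B_s(f),\qquad Y^\Gamma=p^{1/2}U\Gamma^{1/2}+N.$$
Here $\mathbb B$ is a cylindrical Brownian motion on $L^2(\gamma)$, $N$ is an independent standard normal matrix, and $\Gamma\succeq0$. Let $\mathcal K$ be the Kullback–Leibler divergence of their joint law from that of pure noise. Then
$$2\mathcal K/p\to F_K(s,\Gamma)=\max_{0\preceq M\prec I}\{s\xi(M)+\operatorname{tr}(\Gamma M)-\operatorname{tr}J(M)\},\tag{S3}$$
where $\xi(M)=\sum_{j=2}^d\|T_j(M^{1/2}\cdot,\ldots,M^{1/2}\cdot)\|^2_{\rm HS}$.

This is a case of Chen et al. (2022, Theorem 1.1), which in our normalization reads as follows. Let $X$ be a random $p\times K'$ matrix with $\|X\|^2_{\rm HS}\le pK'$. Observe $(s/p^{d-1})^{1/2}X^{\otimes d}A$ and $X\Gamma^{1/2}$ in standard Gaussian noise. Suppose that, at $s=0$, $2\mathcal K/p$ converges to a $C^1$ function $\Psi(\Gamma)$. Suppose also that the loglikelihood ratio divided by $p$ concentrates in $L^2$, locally uniformly in $(s,\Gamma)$. Then
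$$2\mathcal K/p\to\sup_{Q\succeq0}\inf_{\Gamma'\succeq0}\big[s\operatorname{tr}(A^{\rm T}Q^{\otimes d}A)+\operatorname{tr}\{Q(\Gamma-\Gamma')\}+\Psi(\Gamma')\big].$$

To obtain (S3), take $X=(p^{1/2}U,\mathbf 1)$ and let the columns of $A$ be $T_j\otimes e_{K+1}^{\otimes(d-j)}$. Concentration holds by Gaussian concentration, concentration for uniform frames, and equicontinuity in $(s,\Gamma)$. Coupling $p^{1/2}U$ with a Gaussian matrix gives $\Psi(\Gamma)=\operatorname{tr}\Gamma-\log\det(I+\Gamma_{11})$.

The tensor term depends only on $Q_{11}$ and $Q_{22}$, and is nondecreasing in $Q_{22}$. Block-diagonal $\Gamma'$ force $Q_{22}\le1$ and bound $\inf\{\Psi(\Gamma')-\operatorname{tr}(Q\Gamma')\}$ above by $-\operatorname{tr}J(Q_{11})$. Equality holds at $Q=Q_{11}\oplus1$, giving (S3).

Now fix finitely many pairs $(\psi_l,m_l)$ as in (8), of degree at most $d$, and put $s_l=m_l\epsilon^2/p$. For a set $\mathcal C$ of tuples of frames with positive measure, let $Z(\mathcal C)$ be the integral over $\mathcal C$ of the product of the functions (8). Let $Z^K(\mathcal C)$ be the integral of
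$$\exp\sum_l\{Y_{s_l}(\psi_{l,V_l})-s_lp\|\psi_l\|^2/2\}.$$
Here $U$ represents $(u_1,\ldots,u_K)$, and $h=h_K$ has as its tensors the restrictions of $T_2,\ldots,T_d$ from Lemma 3. We omit $\mathcal C$ when it is the whole space.

LEMMA 5. *Uniformly in $\mathcal C$ and the $m_l$, we have $\operatorname{var}\{\log Z(\mathcal C)\}=o(p^2)$ and*
$$\lim_{K}\lim_np^{-1}|E\log Z(\mathcal C)-E\log Z^K(\mathcal C)|=0.$$
*The same holds if, for a column $v$ and fixed $t$, the two integrands are multiplied by $e^{t\Xi(v)}$ and $\exp\{tp^{1/2}\mathbb B_{n\epsilon^2/p}(v^{\rm T}x)\}$ respectively, where $\Xi(v)=\epsilon\sum_{i\le n}\{[v^{\rm T}X_i]-P([v^{\rm T}x])\}$.*

*Proof.* One observation changes $\log Z(\mathcal C)$ by $O(\epsilon b_n)$, so the Efron–Stein inequality gives variance $O(pb_n^2)$.

Replace the contributions of the observations to the exponent, one at a time, by the Gaussian increments over time intervals of length $\epsilon^2/p$. Let $\langle\cdot\rangle$ denote the average over $\mathcal C$ weighted by all the other terms. For either contribution $g$, Taylor's theorem gives
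$$\log\langle e^g\rangle=\langle g\rangle+\tfrac12\langle g^2\rangle-\tfrac12\langle g\rangle^2+O\big(\langle|g|^3e^{|g|}\rangle\langle e^{|g|}\rangle\big).\tag{S4}$$
The weights are independent of $g$, and the remainder has expectation $O(\epsilon^3b_n^3)=o(\epsilon^2)$.

The total variation distance between $P$ and $\gamma$ is $O(\epsilon)$. Hence the two versions of $E\{g(V)g(V')\}$ agree uniformly up to $o(\epsilon^2)$. By (7), their means differ by $o(\epsilon^2)$ plus $\epsilon^2$ times a finite sum of terms $\nu_n([\psi_V])-\gamma(h_{K,U}\psi_V)$. Lemma 3, applied to nearly maximizing frames, shows that these terms vanish uniformly in $V$ in the double limit. Summing over $O(p/\epsilon^2)$ replacements completes the proof. □

### S3. *Proof of Proposition 1*

Fix $d$. Let $\mathcal V_d$ be the closed span of the columns from searches of degree at most $d$, and put $M_d=\Pi P_{\mathcal V_d}\Pi$. Define $\xi(M)$ as in (S3) for positive contractions on $\mathcal H_0$. It is monotone in $M$, and
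$$\xi(M_d)=\sum_{j=2}^d\|T_j|_{\mathcal V_d}\|_{\rm HS}^2.$$
Let $F(s,\Gamma)$ be the supremum in (S3) over these operators, and write $F(s)=F(s,0)$. We first show that $M_d$ attains $F(\lambda)$.

*Step 1: compactness.* The $k$th eigenvalue of $M$ is at most $\min(1,k^{-1/2}\|M\|_{\rm HS})$. Group the terms of $\xi(M)$ dyadically by their largest eigenvector index. Then (S2) gives
$$\xi(M)\le C\log^{d+1}(2+\|M\|_{\rm HS}).$$
Since $\operatorname{tr}J(M)\ge\|M\|^2_{\rm HS}/2$, the supremum is finite, and near-maximizers are bounded in Hilbert–Schmidt norm.

For $A,R\succeq0$, $\xi(A+tR)$ is a polynomial in $t$ with nonnegative coefficients. Hence $\xi(A+R)-\xi(A)\le\xi(A+tR)/t$ for $t\ge1$. Take $A$ to be the part of $M$ with the $k$ largest eigenvalues, $R=M-A$ and $t=k^{1/2}$. On Hilbert–Schmidt bounded sets the difference is $O(k^{-1/2}\log^{d+1}k)$, and the same holds after compression by $\Pi_K$.

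Lemma 3(b) now shows that $\xi(\Pi_KM\Pi_K)\to\xi(M)$ uniformly on such sets, so $\xi$ is weakly continuous there. Also $\operatorname{tr}J(\Pi_KM\Pi_K)\uparrow\operatorname{tr}J(M)$, so this term is weakly lower semicontinuous. Consequently $F_K\uparrow F$, maximizers exist, and weak limits of maximizers maximize the limiting problem.

Let $\kappa$ be the left derivative of the convex function $F(s)$ at $\lambda$.

*Step 2: $E\xi(M_d)\ge\kappa$.* For one search, let $Z_m$ be the integral of (8), and let $V_1,V_2,\ldots$ be its draws. The ratio $Z_{m+1}/Z_m$ is the conditional mean of $1+\epsilon[\psi_{V_1}](X_{m+1})$ given the data. Thus, for fixed $m$,
$$E\log\frac{Z_{m+1}}{Z_m}=\frac{\epsilon^2}2\big[E\{2\nu_n([\psi_{V_1}])-\gamma(\psi_{V_1}\psi_{V_2})\}+o(1)\big].$$
In the limit, $\bar\psi=r^{-1}\sum_{l\le r}\psi_{V_l}$ satisfies $\xi(M_d)\ge2\nu(\bar\psi)-\|\bar\psi\|^2$. Take expectations, average over $m$, and let $r\to\infty$. With $m_l=\lceil s_lp/\epsilon^2\rceil$, this gives
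$$E\xi(M_d)\ge\lim_n\frac{2(E\log Z_{m_2}-E\log Z_{m_1})}{p(s_2-s_1)}.\tag{S5}$$

Apply Lemma 5 with a large $K'$. By rotation invariance, the Gaussian expectations do not depend on $U$. Each $Z^{K'}$ is a likelihood ratio against pure noise, so $E\log Z^{K'}\le\mathcal K$. Therefore $\lim2p^{-1}E\log Z_{m_1}\le F(s_1)$.

For the other term, first take $\psi=h_K$ with $K\le K'$. The function $\log Z^{K'}$ is convex in the drift. Average the drift over uniform choices of the last $K'-K$ columns of $U$. The result is the drift for $h_K$, up to $o(p)$ uniformly in $V$, because the inner products of those columns with $V$ tend to zero in mean square. Jensen's inequality and (S3) give $\lim2p^{-1}E\log Z_{m_2}\ge F_K(s_2,0)$.

By (S4), replacing $h_K$ by a close rational $\psi$ changes this limit arbitrarily little. Let $K\to\infty$ and then $s_1,s_2\uparrow\lambda$ in (S5).

*Step 3: $M_d$ is dominated by a maximizer.* Fix finitely many of the sampled frames, from searches with $s_2\le s<\lambda$, and concatenate them into $V$. Let $U_k$ represent $(u_1,\ldots,u_k)$. Take a point $(\Sigma,A)$ in the support of the limit law of $(V^{\rm T}V,U_k^{\rm T}V)$. Let $\mathcal C$ be the set of tuples for which this pair is within $\rho$ of $(\Sigma,A)$.

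For some values of the $m_l$, $E\{Z(\mathcal C)/Z\}$ is bounded away from zero. The variance bound in Lemma 5 gives $E\log\{Z/Z(\mathcal C)\}=o(p)$. For large $K$, and then large $n$, it follows that
$$E\log\{Z^K/Z^K(\mathcal C)\}\le\rho p.$$

In the Gaussian model, take $U$ uniform and let $Y$ be the path up to time $s$. Draw $\tilde V$ from the normalized integrand restricted to $\mathcal C$. The unrestricted version depends only on $Y$. Hence the mutual information satisfies $I(U;\tilde V\mid Y,Y^{\Gamma_0})\le\rho p$.

Let $\Gamma_0,\Gamma\succeq0$ act on the first $k$ coordinates, and let $Y^{\Gamma_0}$ and $Y^\Gamma$ have independent noises. The chain rule and the Gaussian channel bound give
$$I(U;Y^\Gamma\mid Y,Y^{\Gamma_0})\le\rho p+\frac p2E\|(U_k-\tilde V\Sigma^+A^{\rm T})\Gamma^{1/2}\|^2_{\rm HS},$$
where $\Sigma^+$ is the Moore–Penrose inverse. By (S3), $2/p$ times the left side tends to $\operatorname{tr}\Gamma-F_K(s,\Gamma_0+\Gamma)+F_K(s,\Gamma_0)$. Letting $K\to\infty$ and $\rho\to0$ yields
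$$F(s,\Gamma_0+\Gamma)-F(s,\Gamma_0)\ge\operatorname{tr}(\Gamma A\Sigma^+A^{\rm T}).\tag{S6}$$

The limiting pair lies in the support almost surely. For that pair, $A\Sigma^+A^{\rm T}=\Pi_kP_V\Pi_k$, where $P_V$ projects on the span of the limiting columns.

Let $M^*$ be a maximizer at $(s,\Gamma_1)$, where $\Gamma_1=k^{-2}\Pi_k$. For small $\Gamma\succeq0$ we have $F(s,\Gamma_1)-F(s,\Gamma_1-\Gamma)\le\operatorname{tr}(\Gamma M^*)$. Thus (S6) implies $\Pi_kM^*\Pi_k\succeq\Pi_kP_V\Pi_k$. A weak limit as $k\to\infty$ is a maximizer at $(s,0)$ that dominates $\Pi P_V\Pi$. Its value of $\xi$ is a subgradient of $F$ at $s<\lambda$, and so is at most $\kappa$.

Now exhaust the frames, let $s\uparrow\lambda$, and take another weak limit. We obtain a maximizer $M^*$ at $(\lambda,0)$ with $M_d\preceq M^*$ and $\xi(M^*)\le\kappa$. By Step 2, $\xi(M_d)=\xi(M^*)=\kappa$ almost surely. Since $\operatorname{tr}J(M_d)\le\operatorname{tr}J(M^*)$, the operator $M=M_d$ is itself a maximizer. In particular, its norm is below one.

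*Step 4: consequences of maximality.* Define the nonnegative quadratic form
$$D(b)=\sum_{j=2}^dj\,\|T_j(b,\cdot)|_{\mathcal V_d}\|^2_{\rm HS}.$$
Perturbing $M$ to $M+xbb^{\rm T}$ shows that $\lambda D\preceq M(I-M)^{-1}$. Perturbing it to $tM$ shows that $\lambda\operatorname{tr}(DM)=\operatorname{tr}\{M^2(I-M)^{-1}\}$. The nonnegative operator $M(I-M)^{-1}-\lambda D$ therefore vanishes on the range of $M$. It also vanishes on the kernel, since $D\succeq0$. Hence
$$\lambda D=M(I-M)^{-1}.\tag{S7}$$

For (i), put $b=\Pi u$. Since $P_{\mathcal V_d}+uu^{\rm T}\preceq I$, we have $\rho=b^{\rm T}(I-M)^{-1}b\le1$. Moreover,
$$\operatorname{tr}J(M+xbb^{\rm T})-\operatorname{tr}J(M)=x\,b^{\rm T}M(I-M)^{-1}b+J(x\rho),$$
$$\xi(M+xbb^{\rm T})-\xi(M)\ge xD(b)+\sum_{j=2}^dT_j(u,\ldots,u)^2x^j.$$
Use maximality, cancel the linear terms by (S7), and let $d\to\infty$.

For (ii), let $\tilde M=P_{\mathcal V_d}\Pi P_{\mathcal V_d}$. On $\mathcal V_d$, (S7) reads $\lambda D=\tilde M^2(I-\tilde M)^{-1}$. The left side is determined by $\tau$, and $x^2/(1-x)$ is strictly increasing on $[0,1)$. Thus $\tau$ determines $\tilde M$, for every $d$.

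For (iii), if $s\perp\mathcal E$ then $\Pi s\in\ker M_d$. Hence $D(s)=0$ for every $d$, by (S7). The claim follows because $T_j$ is unchanged when $\Pi$ is applied to any argument. □

### S4. *Proofs of Lemma 4 and Proposition 2*

*Proof of Lemma 4.* By (7) and Lemma 3, $\epsilon^{-1}P([v^{\rm T}x])=v^{\rm T}(\vartheta+\mu_n)+o(1)$, uniformly in unit $v$. Couple each $X_i$ with a standard normal $N_i$ so that $\mathrm{pr}(X_i\ne N_i)=O(\epsilon)$. Put $\zeta=(n\epsilon)^{-1}\sum_iN_i$.

The functions $[v^{\rm T}X]-[v^{\rm T}N]$ have envelope $2b_n1(X\ne N)$ and uniform entropy integral $O(p^{1/2})$. Their centred empirical means are therefore uniformly $O_{\rm pr}\{b_n(\epsilon p/n)^{1/2}\}=o_{\rm pr}(\epsilon)$.

The increments of $[v^{\rm T}N]-v^{\rm T}N$ have subexponential norm at most $\min\{C|v-v'|,o(1)\}$. Chaining with Bernstein's inequality bounds their empirical means by $o_{\rm pr}\{(p/n)^{1/2}\}$. This proves the expansion of $\bar\vartheta$. The first two properties of $\zeta$ are immediate.

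We have also shown that $\Xi(v)=\lambda p\{v^{\rm T}\zeta+o_{\rm pr}(1)\}$ uniformly. In the Gaussian model, the noise of degree one is independent of the sampling distribution of $v=v_i$. Jensen's inequality and Lemma 5 therefore give, for the actual sampling distribution,
$$\log\langle e^{\pm t\Xi(v)}\rangle\le\lambda pt^2/2+o_{\rm pr}(p).$$
By Markov's inequality, $\mathrm{pr}\{|\Xi(v_i)|>\lambda pt\}\to0$ for every $t>0$. □

*Proof of Proposition 2.* By Proposition 1(ii), the spaces $\mathcal E$ of the $L$ limits can be identified, and their forms $T_j$ $(j\ge2)$ agree there. Write
$$\mu_l=\bar\mu+d_l+s_l,\qquad\bar\mu,d_l\in\mathcal E,\quad\operatorname{ave}d_l=0,\quad s_l\perp\mathcal E.$$
Put $g=\bar\mu-P_{\mathcal V}\bar\mu$, $\beta^2=\operatorname{ave}|d_l|^2$ and $z=|g|^2+\operatorname{ave}|s_l|^2$. The left side of (11) is $\beta^2+z$.

Let $t$ be the component of $x$ in the span of $\bar\mu$, $g$ and the $d_l$. Signed measures with exponential moments are determined by their moments. Hence the $t$-marginal of $\nu_l$ is $\bar\nu+(d_l\cdot t)\gamma$, where $\bar\nu$ is the average marginal. Similarly, Proposition 1(iii) gives
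$$\nu_l\{(s_l\cdot x)f(t)\}=|s_l|^2\gamma(f)\tag{S8}$$
for bounded measurable $f$.

Let $\ell_l=(g+s_l)\cdot x$. Then $\operatorname{ave}\nu_l(\ell_l)=z$. Since $g+s_l\perp\mathcal V$, (9) gives $z\le B'$ and $\operatorname{ave}\nu_l(\ell_l^2)\le S'z$.

Define
$$\sigma(t)=\{\operatorname{ave}(d_l\cdot t)^2\}^{1/2},\quad\alpha=\gamma(\sigma),\quad f_l=d_l\cdot t/\sigma(t),\quad\omega_l=1-\alpha f_l,$$
with $f_l=0$ where $\sigma=0$. Diagonalizing $\sigma^2$ and using concavity of the square root gives $\alpha\ge(2/\pi)^{1/2}\beta$.

The $f_l$ are odd and bounded by $L^{1/2}$. They satisfy $\operatorname{ave}f_l=0$, $\operatorname{ave}f_l^2=1(\sigma>0)$ and $\operatorname{ave}(d_l\cdot t)f_l=\sigma$. It follows that
$$\operatorname{ave}\nu_l(f_l)=\alpha,\quad\operatorname{ave}\nu_l(f_l^2)=\bar\nu(\sigma>0)\le1,\quad\operatorname{ave}\nu_l\{(g\cdot t)f_l\}=\gamma\{(g\cdot t)\sigma\}=0.$$
The inequality holds because $\{\sigma=0\}$ is either the whole space or a $\gamma$-null set, on which $\bar\nu$ is nonnegative. Together with (S8), these relations give
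$$\operatorname{ave}\nu_l(\omega_l^2)\le1-\alpha^2,\qquad\operatorname{ave}\nu_l(\ell_l\omega_l)=z.$$

Finally, $\nu_l(f^2)\ge-\eta'\|f^2\|$ by Lemma 3(a). Therefore
$$-C\eta'(1+L\alpha^2)\le\operatorname{ave}\nu_l\{(\ell_l-S'\omega_l)^2\}\le S'^2(1-\alpha^2)-S'z.$$
Hence $\alpha^2\le1-z/S'+CL\eta'$, and so $\beta^2+z\le\pi/2+z\{1-\pi/(2S')\}+CL\eta'$. Since $0\le z\le B'$, this proves (11). □

### S5. *Lower bounds in Theorems 1 and 2*

Let $P$ be a univariate $\epsilon$-contamination of $N(-b,1)$ with mean $o(\epsilon)$ and bounded variance, where $b=O(\epsilon)$. Put $n_*=n+n_0$, with $n_0=0$ in Theorem 1. Draw a uniform unit vector $v$ and an independent $\theta_0\sim N_p(0,cI/n_*)$.

Let $X_i-\theta_0$ have law $P$ along $v$ and be independently standard normal on $v^\perp$. This is model (1) with $\theta=\theta_0-bv$. Outside a ball of radius $O(\epsilon)$, the prior contributes $o(\epsilon^2)$ to $E|\theta|^2$. Projecting estimators on that ball shows that the truncation in (2) can be ignored.

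Let $\bar X$ be the mean of all the observations and $\rho=c/(1+c)$. Let $\zeta$ be the projection of $\theta_0-\rho\bar X$ on $v^\perp$. Given the data, $v$ and $v^{\rm T}\theta_0$, it has mean zero and mean squared length $\rho(p-1)/n_*$. Moreover, $\theta=\zeta+\rho\bar X-bv+o(\epsilon)$ in $L^2$. The Bayes risk is therefore at least
$$\rho(p-1)/n_*+b^2\big\{1-E|E(v\mid\text{data},\theta_0)|^2\big\}-o(\epsilon^2).\tag{S9}$$
We shall let $c\to\infty$ after $n\to\infty$. In the conditional expectation we may take $\theta_0=0$.

First let $P$ have Lebesgue density $(1-\epsilon)\max\{\varphi(t-b),\varphi(t+b)\}$, where $\varphi$ is the standard normal density and $b$ makes the integral one. Then $b^2\sim\pi\epsilon^2/2$. When $n_0=0$, the conditional mean of $v$ vanishes by symmetry. Thus $\liminf\Delta_n\ge\pi/2$.

Next, choose a $\lambda_1$-hidden $W$, with $\lambda_1>\lambda$, whose squared mean $a^2$ is close to $B(\lambda)$. By smoothing and (S1), we may assume that $W$ has a bounded $\gamma$-density $w$ and that $W(H_2)\ne0$. Take $b=\epsilon a$ and
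$$P=(1-\epsilon)N(-b,1)+\epsilon W=(1+\epsilon h_\epsilon)\gamma.$$
Then $h_\epsilon\to h=w-1-at$ in every $L^r(\gamma)$ with $r<\infty$, and $|\log(1+\epsilon h_\epsilon)|\le C\epsilon(1+|t|)$.

Consider $n_1=\lfloor\lambda_1p/\epsilon^2\rfloor$ observations. Expansion (S4) compares their expected loglikelihood ratio with that of the Gaussian model for a Hermite truncation of $h$. The limiting error, divided by $p$, vanishes as the degree of the truncation grows. By (5), the limit (S3) is zero for each truncation. Hence the Kullback–Leibler divergence of the mixture from pure noise is $o(p)$. The verified observations add at most $n_0b^2/2=o(p)$.

Place the verified observations first and apply the chain rule. The expected divergences from $\gamma$ of the successive predictive distributions of the $X_i$ are nondecreasing, by convexity. The one following $X_n$ is therefore at most $o(p)/(n_1-n)=o(\epsilon^2)$. Its density is $1+\epsilon\bar h$, where $\bar h(x)=E\{h_\epsilon(v^{\rm T}x)\mid\text{data}\}$.

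Pinsker's inequality and boundedness in $L^4(\gamma)$ give $E\|\bar h\|^2\to0$. Since $W(H_2)\neq0$, taking the component of degree two shows that $E\|E(vv^{\rm T}\mid\text{data})\|_{\rm HS}^2\to0$. Hence $E|E(v\mid\text{data})|^2\to0$, and (S9) gives the lower bound $B(\lambda)$ in both theorems. □
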